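# On the Closed Loop Use of the Discrete Feedback of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-discrete Hamilton-Jacobi-Bellman equation of a discounted problem with finitely many controls provides a feedback, which gives a minimizing sequence when it is evaluated along the Euler polygon. We ask whether it may be evaluated, at each step, along the true trajectory instead. For bounded data with $L$-Lipschitz dynamics, $\gamma$-Hölder cost and discount $\lambda$, the resulting controls are minimizing for all such problems if and only if $\gamma>1/2$ and $\lambda>L/2$. For $\lambda\le L/2$ they fail on an open set of initial states in a $C^\infty$ planar problem with two controls. More generally, when the state is observed once every $N$ steps, the exact worst-case order of the loss is determined for every $N$.

## 1. Introduction

The value function $u$ of the control problem

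$$u(x)=\inf_\alpha J_x(\alpha),\qquad J_x(\alpha)=\int_0^\infty f^{\alpha(t)}(y_x(t))\,e^{-\lambda t}\,dt, \tag{CP}$$

where $\alpha:[0,\infty)\to\{1,\dots,m\}$ is measurable and

$$\dot y_x=g^{\alpha(t)}(y_x),\qquad y_x(0)=x\in\mathbb R^n, \tag{ODE}$$

was approximated by Capuzzo Dolcetta [2] by the solution of

$$u^h(x)=\min_{1\le d\le m}\{(1-\lambda h)\,u^h(x+hg^d(x))+hf^d(x)\}. \tag{HJ$^h$}$$

Let $d_h^*(x)$ be an index attaining the minimum. Theorem 3.1 of [2] states that the controls with successive values $d_h^*(y_k)$ form a minimizing sequence for (CP) as $h\searrow0$.

The points $y_k$ in that theorem are the vertices of the Euler polygon. The controls are therefore open loop: the true state is never consulted after time $0$. Our question is whether the theorem survives when $y_k$ is replaced by $y_x(kh)$, and, more generally, how often the true state may be consulted.

Let $N\in\{1,2,\dots,\infty\}$ and $\tau=Nh$. At each time $j\tau$ we observe the true state, compute

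$$y_0=y_x(j\tau),\qquad d_k=d_h^*(y_k),\qquad y_{k+1}=y_k+hg^{d_k}(y_k), \tag{1.1}$$

and apply $d_0,\dots,d_{N-1}$ in turn, each for a time $h$. We call the resulting control $\alpha_{h,N}$. Thus $N=\infty$ is the construction of [2], and $N=1$ is the usual sample-and-hold closed loop.

One might expect observations to help, but they can destroy convergence. Suppose that the data are bounded, $g^d$ is $L$-Lipschitz and $f^d$ is $\gamma$-Hölder, and put $\sigma=\min(\gamma,\lambda/L)$. We show that the worst-case order of $J_x(\alpha_{h,N})-u(x)$ is exactly

$$\min\big\{1,\ h^\sigma\min(1,\tau)^{\sigma-1}\big\},$$

with a logarithmic correction if $\lambda=\gamma L$. In particular, the open loop has order $h^\sigma$. The closed loop has order $h^{2\sigma-1}$ if $\sigma>1/2$, and need not converge otherwise.

The upper bound is proved in Sect. 2. The main work is in Sect. 3, where we construct a planar problem in which repeated observation traps the trajectory. Sect. 4 derives the convergence criterion and the sharpness of the bound. It also shows that sampling $d_h^*$ with period at most $h/2$ can fail for all values of $\lambda,L,\gamma$. These are worst-case statements, and we make no claim about generic data.

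Rates for $u^h-u$ go back to Capuzzo Dolcetta-Ishii [3] (see also Bardi-Capuzzo Dolcetta [1], de Frutos-Novo [4]). Our upper bound combines known tools: the rounding of controls as in Sager-Bock-Diehl [13] (see also Sandberg [14]), and the telescoping argument used for multistep predictive control (see Grüne-Palma [7]). The new point is that the loss which this argument allows at each observation really occurs.

The closest negative results concern stability. Nešić-Teel-Kokotović [10] and Grüne-Nešić [6] show that controllers designed on an approximate discrete model may fail to stabilize the exact one, and give conditions excluding this. Grimm-Messina-Tuna-Teel [5] give constrained predictive controllers without robustness, and Romero-Torre-Bunge-Giribet [12] exhibit an instability due to interpolation in space. On the positive side, suboptimality bounds are given by Moldenhauer et al. [9] for discounted problems with model mismatch, and by Pham-Zhang-Zhu [11] for entropy-regularized feedbacks of nondegenerate diffusions. A Hölder exponent above $1/2$ is also assumed by Kunisch-Vásquez-Varas [8], for a different feedback obtained by smoothing $u$. We know of no earlier necessary and sufficient condition for the feedback of [2], nor of a counterexample under the hypotheses of that paper.

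## 2. The Error Estimate

Let $\lambda>0$, $L>0$ and $0<\gamma\le1$. A problem is *of class* $(\lambda,L,\gamma)$ if, for some $M,D$ and all $x,x',d$,

$$|g^d(x)-g^d(x')|\le L|x-x'|,\qquad |g^d(x)|\le M, \tag{2.1}$$

$$|f^d(x)-f^d(x')|\le D|x-x'|^\gamma,\qquad |f^d(x)|\le D, \tag{2.2}$$

where the norm is Euclidean. We take $0<h\le\min(1,1/(2\lambda))$ and set $\beta=1-\lambda h$, so that

$$e^{-2\lambda h}\le e^{-\lambda h-\lambda^2h^2}\le\beta\le e^{-\lambda h}. \tag{2.3}$$

We use the following facts from [2, Thm. 2.1 and Prop. 3.1], whose proofs need no relation between $\lambda$ and $L$. Equation (HJ$^h$) has a unique bounded solution, and $|u^h|\le D/\lambda$. This solution is the minimum of $h\sum_k\beta^kf^{d_k}(y_k)$ over all Euler polygons from $x$, and the choice $d_k=d_h^*(y_k)$ attains the minimum. Everything below holds for any way of breaking ties in $d_h^*$.

The letters $c,C$ denote positive constants independent of $x,h,N$. Define

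$$\omega(r)=\int_0^\infty\min(1,re^{Lt})^\gamma e^{-\lambda t}\,dt,\qquad r\ge0. \tag{2.4}$$

This function is concave and nondecreasing, and $\omega(0)=0$. For $0<r\le1$ we have $\omega(r)\ge r^\gamma/\lambda$ and, by direct integration,

$$\omega(r)\asymp r^\sigma\ \text{ if }\lambda\ne\gamma L,\qquad \omega(r)\asymp r^\sigma\log(e/r)\ \text{ if }\lambda=\gamma L. \tag{2.5}$$

Finally, put

$$\bar\tau=\min(1,\tau),\qquad R=R(h,\tau)=\frac{\omega(h\bar\tau)}{\bar\tau}.$$

By concavity, $R$ is nonincreasing in $\tau$, and $R\ge\omega(h)$.

**Lemma 2.1.** *Let $\alpha=d_k$ on $[kh,(k+1)h)$, where the $d_k$ are arbitrary, and let $y_k$ be the corresponding Euler polygon from $x$. Then*

$$\Big|\int_0^\tau f^{\alpha}(y_x)e^{-\lambda t}dt+e^{-\lambda\tau}u^h(y_x(\tau))-h\sum_{k<N}\beta^kf^{d_k}(y_k)-\beta^Nu^h(y_N)\Big|\le C\omega(h\bar\tau). \tag{2.6}$$

*The terms containing $u^h$ are omitted if $N=\infty$.*

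**Proof.** Two polygons with the same controls, starting at $x$ and $x'$, are at distance at most $|x-x'|e^{Lkh}$ after $k$ steps. Hence

$$|u^h(x)-u^h(x')|\le C\omega(|x-x'|).$$

The error $e_k=|y_x(kh)-y_k|$ satisfies $e_{k+1}\le(1+Lh)e_k+LMh^2/2$. Therefore, for $kh\le t\le(k+1)h$,

$$e_k\le\tfrac12Mh(e^{Lkh}-1),\qquad |y_x(t)-y_k|\le Mhe^{Lt}.$$

For such $t$, (2.3) gives $|\beta^k-e^{-\lambda t}|\le Ch(1+t)e^{-\lambda t}$. It also gives $|\beta^N-e^{-\lambda\tau}|\le Ch\tau e^{-\lambda\tau}$. The left side of (2.6) is thus at most

$$C\Big[\int_0^\tau\min(1,he^{Lt})^\gamma e^{-\lambda t}dt+e^{-\lambda\tau}\omega\big(h(e^{L\tau}-1)\big)\Big]+Ch\bar\tau .$$

If $\tau\le1$, the bracket is at most $C\tau h^\gamma+C\omega(h\tau)\le C\omega(h\tau)$. If $\tau>1$, it is at most $\omega(h)$, as one sees by splitting the integral (2.4) at $t=\tau$. $\square$

**Theorem 2.1.** *For every problem of class $(\lambda,L,\gamma)$, every $x$ and $1\le N\le\infty$,*

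$$0\le J_x(\alpha_{h,N})-u(x)\le C\min(1,R). \tag{2.7}$$

**Proof.** Apply Lemma 2.1 from the point $y_x(j\tau)$ to the controls (1.1). The two discrete terms in (2.6) then add up to $u^h(y_x(j\tau))$. Multiplying by $e^{-\lambda j\tau}$ and summing over $j$, we obtain

$$J_x(\alpha_{h,N})-u^h(x)\le\frac{C\omega(h\bar\tau)}{1-e^{-\lambda\tau}}\le CR.$$

Since all costs are bounded, it remains to prove that $u^h\le u+C\omega(h)$.

Given a measurable $\alpha$, we construct a piecewise constant $\tilde\alpha$ recursively. Set

$$\Delta_d(t)=\int_0^t(1_{\alpha=d}-1_{\tilde\alpha=d})\,dt',$$

and on $[kh,(k+1)h)$ let $\tilde\alpha$ be an index maximizing $\Delta_d(kh)$. The $\Delta_d$ have sum zero, and only the chosen one can decrease. Hence $-h\le\Delta_d\le(m-1)h$.

The corresponding trajectories $y,\tilde y$ satisfy

$$y(t)-\tilde y(t)=\sum_d\int_0^tg^d(y)\,\Delta_d'\,dt'+\int_0^t[g^{\tilde\alpha}(y)-g^{\tilde\alpha}(\tilde y)]\,dt'.$$

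Integration by parts bounds the sum by $Ch(1+t)$, and Gronwall's lemma gives $|y(t)-\tilde y(t)|\le Che^{Lt}$. Consequently

$$|J_x(\alpha)-J_x(\tilde\alpha)|\le C\omega(h)+\sum_d\Big|\int_0^\infty f^d(y)\,\Delta_d'\,e^{-\lambda t}dt\Big|.$$

The piecewise linear interpolant of $t\mapsto f^d(y(t))$ with step $h$ has error at most $Ch^\gamma$ and slope at most $Ch^{\gamma-1}$. Substituting it and integrating by parts, we bound the last sum by $Ch^\gamma$. Lemma 2.1 with $N=\infty$ now gives

$$u^h(x)\le J_x(\tilde\alpha)+C\omega(h)\le J_x(\alpha)+C\omega(h),$$

and we take the infimum over $\alpha$. $\square$

**Remark 2.1.** Dividing $g^d,f^d,\lambda$ by $L$ and multiplying $h$ by $L$ changes neither the feedback nor the costs, and changes $R$ only within constant factors. For lower bounds we may therefore take $L=1$. The whole construction also commutes with linear changes of the state variable.

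## 3. A Problem in Which the Closed Loop Is Trapped

In this section $L=1$, $n=m=2$ and $x=(s,z)$. Fix $C^\infty$ functions on $\mathbb R$ as follows:

- $q(s)=s\zeta(s)$, where $\zeta$ is even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$;
- $\rho=-1$ for $s\le3$, $\rho=1$ for $s\ge6$, and $0\le\rho'\le1$;
- $\chi$ is nondecreasing, $\chi=0$ for $s\le6$, and $\chi=1$ for $s\ge7$;
- $\psi$ is bounded, $0\le\psi'\le1$, and $\psi(z)=z$ on $[-1,1]$.

Let $\Phi$ be nonincreasing, equal to $1$ for $z\le-1$ and to $0$ for $z\ge0$. If $\lambda<\gamma$ we take $\Phi\in C^\infty$. Otherwise we take $\Phi(z)=|z|^\gamma$ on $[-1,0]$. For a parameter $w\in(0,1]$, set

$$\begin{aligned}g^1&=\big(1,\ -2q(s)+\chi(s)\psi(z)\big),& f^1&=\chi(s)\Phi(z),\\ g^2&=\big(\rho(s),\ q(s)+\chi(s)\psi(z)\big),& f^2&=f^1+w.\end{aligned} \tag{3.1}$$

All constants in this section are independent of $w$.

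In the variables $(s,\eta z)$, with $\eta>0$ small, the problem is of class $(\lambda,1,\gamma)$. Indeed, for $s\le6$ the Jacobian of $g^d$ has at most one nonzero entry, which is $O(\eta)$ or $\rho'$. For $s\ge6$ it has at most one nonzero row, of squared length at most $C\eta^2\chi'^2+\chi^2$. This is at most $1$, because $\chi'^2\le2\|\chi''\|_\infty(1-\chi)$. By Remark 2.1 we may keep computing in $(s,z)$.

We use three functions:

$$H=z-2\int_s^\infty q,\qquad Z=z-2h\sum_{k\ge0}q(s+kh),\qquad E=Z+hq(s).$$

All three equal $z$ for $s\ge2$, and in particular wherever $\chi\ne0$. By the trapezoidal rule,

$$|E-H|\le Ch^2. \tag{3.2}$$

Along true trajectories,

$$\dot H=\chi\psi\quad(d=1),\qquad \dot H=\chi\psi-q\quad(d=2). \tag{3.3}$$

An Euler step from $(s,z)$ changes $Z$ by

$$h\chi\psi\quad(d=1),\qquad h\chi\psi+h[q(s)-2q(s-h)]\quad(d=2). \tag{3.4}$$

The bracket in (3.4) equals $2h-s$ for $h-1\le s\le1$. It is nonpositive for all $s\ge2h$, since then $s\le2(s-h)$ and $\zeta(s)\le\zeta(s-h)$.

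The trap lies in the strip $|s|\le1$, where simply $g^1=(1,-2s)$ and $g^2=(-1,s)$. A trajectory that leaves to the right with $H=-r<0$ eventually pays about $\omega(r)$. Moving backwards in $s<0$ raises $H$. The scheme, however, judges by $Z\approx H-hs$, so it stops correcting too early. Once $s$ is of order $\tau$, an observation reveals a deficit of order at least $h\tau$. The scheme then turns back, preferring a cost of order $w\tau$ to one of order $\omega(h\tau)$, and the cycle repeats. We now prove that the trajectory is indeed held back.

**Lemma 3.1.** *For small $h$ the following hold.*

(i) *$u^h$ is nonnegative and nonincreasing in $z$.*

(ii) *If $Z(x)\ge0$, then $u^h(x)=0$ and $d_h^*(x)=1$. If $H(x)\ge0$, then $u(x)=0$.*

(iii) *If $s\ge7$, $z\le-r$ and $h^2\le r\le1$, then $u^h(x)\ge c\,\omega(r)$ and $u(x)\ge c\,\omega(r)$.*

**Proof.** The motion of $s$ does not depend on $z$, the Euler maps are increasing in $z$, and $f^d\ge0$ is nonincreasing in $z$. This gives (i).

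Under control 1 the conditions $Z\ge0$ and $H\ge0$ persist, by (3.4) and (3.3), and each implies $f^1=0$. A step with control 2 costs at least $hw$. This gives (ii).

For $s\ge7$ the two fields coincide, and every polygon satisfies $-z_k\ge\min(1,r(1+h)^k)$. Put $T=\log(1/r)\le2\log(1/h)$. For $kh\le T+3$ and small $h$ we have $kh^2\le1$, whence

$$(1+h)^k\ge e^{kh-1},\qquad \beta^k\ge ce^{-\lambda kh}.$$

Thus $\Phi(z_k)=1$ for $T+1\le kh\le T+3$, and these steps cost at least $cr^\lambda$. If $\lambda\ge\gamma$, the steps with $kh\le T+1$ cost at least $cr^\gamma\int_0^{T+1}e^{(\gamma-\lambda)t}dt$. In view of (2.5), this proves (iii) for $u^h$. The proof for $u$ is the same, using $-z(t)\ge\min(1,re^t)$. $\square$

**Proposition 3.1.** *There is $\varepsilon\in(0,1)$ with the following property. Suppose that $\tau\le\varepsilon$ and*

$$0<w\le\varepsilon\min(1,R). \tag{3.5}$$

*Let $x=(s,z)$ satisfy*

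$$3\tau\le s\le4\tau,\qquad h\tau\le-Z(x)\le\varepsilon^2.$$

*Then the first $N$ controls produced by $d_h^*$ along the Euler polygon from $x$ all equal $2$.*

**Proof.** Put $r=-Z(x)$, and let $y_k=(s_k,z_k)$ and $d_k$ be the polygon and its controls. The constants below do not depend on $\varepsilon$, which we take sufficiently small.

We first bound $u^h(x)$. Let $t=lh$ be the least multiple of $h$ with $t\ge2s+\sqrt{2r}$. Then $t\le9(\tau+\sqrt r)\le18\varepsilon\le1$. By (3.4), $l$ steps with control 2 increase $Z$ by

$$h\sum_{i<l}(2h-s+ih)\ge t(t/2-s)\ge r.$$

Lemma 3.1(ii) therefore gives

$$u^h(x)\le9w(\tau+\sqrt r)\le18\varepsilon w. \tag{3.6}$$

By (3.5), $w\tau\le\varepsilon\omega(h\tau)\le\varepsilon\omega(r)$. By (2.5), $\omega(r)/\sqrt r$ is comparable to a function whose logarithm is concave in $\log r$. Comparing with the endpoints of $[h\tau,1]$, and using $\sqrt{h\tau}\le\tau$, we find

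$$\frac{\omega(r)}{\sqrt r}\ge c\min\Big(1,\frac{\omega(h\tau)}{\sqrt{h\tau}}\Big)\ge c\min(1,R).$$

Hence $w\sqrt r\le C\varepsilon\omega(r)$, and (3.6) also yields

$$u^h(x)\le C\varepsilon\,\omega(r). \tag{3.7}$$

Next we show that the polygon enters $\{s<2h\}$. Let $K=\lceil8/h\rceil$ and $b=e^{-18\lambda}$, so that $\beta^k\ge b$ for $k\le K$. Since the polygon is optimal and the costs are nonnegative,

$$u^h(x)\ge b\,u^h(y_k),\qquad k\le K. \tag{3.8}$$

If control 2 occurs $\nu$ times among the first $K$ steps, then $bwh\nu\le u^h(x)$. By (3.6), $h\nu\le1/4$. Consequently

$$s_k\ge s+kh-\tfrac12,\qquad k\le K. \tag{3.9}$$

Suppose that $s_k\ge2h$ for all $k<K$. By (3.4) and induction, $Z(y_k)\le-r$ for all $k\le K$. Also $s_K\ge7$ by (3.9). Then (3.8) and Lemma 3.1(iii) give $u^h(x)\ge c\,\omega(r)$, contradicting (3.7).

There is thus a first index $p<K$ with $s_p<2h$. By (3.9), $ph<1/2$. Up to this index the polygon stays in $|s|\le1$, and $d_{p-1}=2$.

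Finally we show that the polygon goes there directly. Otherwise $d_k=1$ and $d_{k+1}=2$ for some $k\le p-2$. Then $s_{k+2}=s_k$, and (3.4) gives $Z(y_{k+2})\le Z(y_k)$, that is, $z_{k+2}\le z_k$. By Lemma 3.1(i),

$$u^h(y_k)=\beta hw+\beta^2u^h(y_{k+2})\ge\beta hw+\beta^2u^h(y_k).$$

It follows that

$$u^h(y_k)\ge\frac{\beta w}{\lambda(1+\beta)}\ge\frac{w}{3\lambda},$$

contradicting (3.6) and (3.8). Hence $d_k=2$ for all $k<p$, and $ph>s-2h\ge\tau$. $\square$

**Theorem 3.1.** *For the problem (3.1) there are a nonempty open set $U$ and constants $\tau_0,c>0$, independent of $w,h,N$, with the following property. If $\tau\le\tau_0$ and (3.5) holds, then for every $x\in U$ the trajectory of $\alpha_{h,N}$ stays in the strip $-1/2<s\le4\tau$ for $0\le t\le c/\tau$, and*

$$J_x(\alpha_{h,N})-u(x)\ge\tfrac18e^{-\lambda}w. \tag{3.10}$$

**Proof.** Put $\delta=\min(\varepsilon/3,\ e^{-\lambda}/16)$ and

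$$U=\{-\delta<s<0,\ \ -2\delta^2<H<-\delta^2\}.$$

By (3.2), we can choose $\tau_0\le\delta^2/2$ such that $|E-H|\le\delta^2$ whenever $h\le\tau_0$.

In $|s|\le1$, an exact step and an Euler step from the same point end at the same value of $s$. The exact value of $z$ is smaller, by $h^2$ for control 1 and by $h^2/2$ for control 2. Since $E=Z+hs$ there, (3.4) shows that an exact step replaces $E$ by

$$E\quad(d=1),\qquad E+h(h/2-s)=Z+h^2/2\quad(d=2). \tag{3.11}$$

We claim that at all times $t=kh\le\delta^2/\tau$ the true state satisfies

$$-\tfrac12<s\le4\tau,\qquad -3\delta^2-4\tau t\le E\le h^2/2. \tag{3.12}$$

Note that this implies $E\ge-7\delta^2$. The claim holds at $t=0$. Assume it up to time $t$, with $t+h\le\delta^2/\tau$, and let $t_0\le t$ be the last observation time. We check the bounds at time $t+h$.

If $s(t_0)\le3\tau$, then $s(t+h)\le4\tau$, because $t+h-t_0\le\tau$. Otherwise, at time $t_0$ the number $-Z=hs-E$ satisfies

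$$h\tau\le3h\tau-h^2/2\le-Z\le4h\tau+7\delta^2\le\varepsilon^2.$$

By Proposition 3.1, control 2 is used until the next observation. So again $s(t+h)\le4\tau$.

By (3.11), $E$ decreases by at most $4\tau h$ in one step, which gives its lower bound. For the upper bound we need only consider a step with control 2. By Lemma 3.1(ii), the state predicted by (1.1) for time $t$ then has $Z<0$. The fields do not depend on $z$ in $|s|\le1$, so the true state has the same $s$ as the predicted one and no larger $z$. It therefore also has $Z<0$, and (3.11) gives $E<h^2/2$ at time $t+h$.

Suppose finally that $s(t+h)\le-1/2$. Let $t_1\le t$ be the last multiple of $h$ with $s(t_1)=s(0)$. On $[t_1,t+h]$ we have $-1\le s<0$. By (3.3), $H$ is nondecreasing there, with $\dot H=|s|$ whenever $\dot s=-1$. So $H$ increases by at least $(1/4-\delta^2)/2$. The bounds on $E$ and on $E-H$ allow an increase of at most $10\delta^2$. This is impossible since $\delta\le1/16$, and (3.12) is proved.

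Since $s$ is affine between multiples of $h$, the trajectory stays in the stated strip up to time $\delta^2/(2\tau)\ge1$. In particular, the time spent with control 2 during $[0,1]$ is

$$\tfrac12\big(1+s(0)-s(1)\big)\ge\tfrac12(1-\delta-4\tau)\ge\tfrac14 .$$

Thus $J_x(\alpha_{h,N})\ge e^{-\lambda}w/4$.

On the other hand, using control 2 from $x$ for a time $2\delta$ raises $H$ by at least $2\delta^2$. By Lemma 3.1(ii), $u(x)\le2\delta w\le e^{-\lambda}w/8$, and (3.10) follows. $\square$

## 4. The Admissible Observation Periods

We can now answer the question of Sect. 1.

**Theorem 4.1.** *Fix $(\lambda,L,\gamma)$, let $N=N(h)\in\{1,2,\dots,\infty\}$ be given, and put $\tau=Nh$. As $h\searrow0$, the following are equivalent.*

(i) *For every problem of class $(\lambda,L,\gamma)$, $J_x(\alpha_{h,N})\to u(x)$ uniformly in $x$.*

(ii) *For every problem of this class with $n=m=2$, $J_x(\alpha_{h,N})\to u(x)$ for a dense set of $x$.*

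(iii) *$R(h,\tau)\to0$.*

*If $\lambda<\gamma L$, one may restrict (ii) to $C^\infty$ data. For the closed loop $N=1$, the conditions hold if and only if*

$$\gamma>\tfrac12\quad\text{and}\quad\lambda>\tfrac L2 .$$

**Proof.** Theorem 2.1 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails, and take $L=1$ by Remark 2.1. Then $R\ge\kappa>0$ along a sequence $h\searrow0$. Along this sequence $\bar\tau\le\omega(h)/\kappa\to0$. Fix $w=\varepsilon\min(1,\kappa)$ in (3.1). By Theorem 3.1, convergence fails at every point of $U$, so (ii) fails. The data (3.1) are $C^\infty$ when $\lambda<\gamma$.

For $N=1$ we have $R=\omega(h^2)/h$. By (2.5), this tends to zero exactly when $\sigma>1/2$. $\square$

**Remark 4.1.** If $\sigma>1/2$, every choice of $N(h)$ satisfies (iii). If $\sigma\le1/2$ and $\lambda\ne\gamma L$, condition (iii) reads

$$\tau\big/h^{\sigma/(1-\sigma)}\to\infty ,$$

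so the observations must be sufficiently rare.

**Remark 4.2.** For $\lambda\le L/2$, the choice $\gamma=1$ gives a $C^\infty$ problem on which the closed loop fails. Its costs are bounded and Lipschitz, hence Hölder with any exponent $\gamma'<\lambda/L$. After a dilation of the state it also satisfies $|g^d|\le L$. It therefore meets all the hypotheses of [2].

The estimate of Sect. 2 is attained for all $N$ by a single problem.

**Theorem 4.2.** *For every $(\lambda,L,\gamma)$ there is a problem of this class, with $n=3$ and $m=2$, such that for all small $h$ and all $1\le N\le\infty$,*

$$c\min(1,R)\le\sup_x\,[J_x(\alpha_{h,N})-u(x)]\le C\min(1,R).$$

**Proof.** Only the lower bound remains to be proved. Take $L=1$. Add to (3.1) a third variable with $\dot x_3=0$, and put $w=\sin x_3$. Every $w\in(0,1]$ can then be selected through the initial state. If $\tau\le\tau_0$, choose $w=\varepsilon\min(1,R)$ and apply (3.10).

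If $\tau>\tau_0$, then $R\le\omega(h)/\tau_0$. Choose $x$ with $s=-\tau_0/2$ and $Z(x)=0$. By (3.2), $H(x)=-r$ with $r=h\tau_0/2+O(h^2)$. Using control 2 for a time $2h$ makes $H$ nonnegative, so $u(x)\le2wh$.

By Lemma 3.1(ii) and (3.4), $\alpha_{h,N}=1$ on $[0,\tau_0]$. This brings the state to $s=\tau_0/2$ with $H=-r$. Consider the next 8 units of time. If control 2 is used for a time at least $\tau_0/2$, the cost is at least $cw$. Otherwise $s$ stays nonnegative and ends above $7$, while $H\le-r$ by (3.3). Lemma 3.1(iii) then bounds the cost below by $c\,\omega(h)$. In either case,

$$J_x(\alpha_{h,N})-u(x)\ge c\min(w,\omega(h))-2wh,$$

with $c$ independent of $w$. Since $\omega(h)\ge h/\lambda$, it suffices to fix $w$ small and then take $h$ small. $\square$

The state may also be observed more often than once per step. For $\tau<h$, let $\alpha_h^\tau$ be the control equal to $d_h^*(y_x(j\tau))$ on $[j\tau,(j+1)\tau)$. For $\tau\le h/2$, no condition on $\lambda,L,\gamma$ guarantees convergence, even when the Euler steps are exact.

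**Proposition 4.1.** *For every $\lambda>0$ there is a problem with $n=1$, $m=3$, constant $g^d$ and bounded Lipschitz $f^d$ such that*

$$u(x)=0,\qquad J_x(\alpha_h^\tau)\ge c>0$$

*for all $x\in(-1,-1/2)$, all small $h$ and all $0<\tau\le h/2$.*

**Proof.** Let $g^1=1$, $g^2=1/3$ and $g^3=0$. Let $f^1\ge0$ be Lipschitz, equal to $0$ for $x\le1/4$ and to $1$ for $x\ge1/2$. Put

$$f^2(x)=e^{3\lambda\min(x,1)},\qquad f^3(x)=A\min(1,|x|),\qquad A=25\lambda e^\lambda .$$

For $x\le0$, moving to the origin with control 1 and resting there is free, so $u(x)=0$.

Let $-1\le x\le-1/4$. At most two steps with control 2, followed by steps with control 1, lead to within $h/6$ of the origin. Resting there gives

$$u^h(x)\le2h+\frac{Ah}{6\lambda}e^{-\lambda|x|}+O(h^2). \tag{4.1}$$

The polygon generated by $d_h^*$ moves to the right with speed at least $1/3$ until it uses control 3, and then rests forever. All the running costs are bounded away from zero on $[1/2,\infty)$. By (4.1), the polygon must therefore stop within $O(h)$ of the origin.

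It never uses control 1 followed by control 2. Indeed, reversing these two steps at a point $y$ lowers their cost from $h\beta f^2(y+h)$ to $hf^2(y)$, by (2.3). Thus $d_h^*(x)\ne3$, and if $d_h^*(x)=1$, the polygon stops at a point of $x+h\mathbb Z$. If also $\operatorname{dist}(x,h\mathbb Z)\ge h/4$, its cost is at least

$$\frac{Ah}{4\lambda}e^{-\lambda|x|}-O(h^2),$$

which contradicts (4.1). Hence $d_h^*=2$ on each interval $[(j+\frac14)h,(j+\frac34)h]$ contained in $[-1/2,-1/4]$. There are at least $1/(4h)-2$ such intervals.

From $x\in(-1,-1/2)$, the trajectory of $\alpha_h^\tau$ crosses all these intervals before time $3$. In each of them it is observed at a distance less than $\tau$ from the left end. It then uses control 2 until it is observed beyond the right end, which takes a time at least

$$\max\big(\tau,\ 3(h/2-\tau)\big)\ge3h/8 .$$

Therefore $J_x(\alpha_h^\tau)\ge\big(\frac1{4h}-2\big)\frac{3h}{8}e^{-6\lambda}$. $\square$
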